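\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\BB}{\mathbb B}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\DD}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\OM}{\mathcal O}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\epsilon}
\newcommand{\Tu}{\overline{T}}
\newcommand{\Tl}{\underline{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[The cost of monotone probabilistic max-plus schemes]{Operator monotone functions and the cost of monotone probabilistic max-plus schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

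\begin{document}

\begin{abstract}
We study the equation $-\partial_t v-\frac12\tr f(D^2v)=0$ in dimension $d$, for Hessians with spectrum in $[-1,1]$. It is a Hamilton-Jacobi-Bellman equation when $f$ is convex. We ask how many conditional expectations one time step of a monotone scheme must compute. The schemes considered combine probabilistic steps with max-plus and min-plus linear steps having quadratic kernels, in such a way that quadratic forms remain quadratic until the last operation. If the consistency error allowed per dimension exceeds the uniform distance from $f$ to the operator monotone functions, a number independent of $d$ is enough. If it is smaller than this distance, a number exponential in $d$ is necessary. Without max-plus and min-plus steps, for an ellipticity ratio $\Lambda$ and a consistency error tending to zero, the number is $S(\Lambda)^{d/2}e^{O(\sqrt d)}$, where $S$ is Specht's ratio. For operator monotone $f$ and bounded terminal data whose Hessian has norm at most $\rho<1$, we obtain a monotone time discretization with $O(\log(1/h))$ unweighted Gaussian expectations per step of length $h$, and an error in $O(d\,h\log(1/h))$.
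\end{abstract}

\maketitle

\section{Introduction}

We are interested in diffusion control problems on $\R^d$, with a finite horizon $T$, in which the control is the covariance of the noise. Let $W$ be a $d$-dimensional Brownian motion, $J\subset(0,+\infty)$ a compact interval and $\ell:J\to\R$ a continuous map. We write $\Sy_d$ for the space of symmetric $d\times d$ matrices, ordered by the Loewner order. Functions of a real variable act on $\Sy_d$ through the eigenvalues. A control is a progressively measurable process $u_s\in\Sy_d$ with spectrum in $J$. The state follows $d\xi_s=u_s^{1/2}dW_s$, and the value function is
\[
v(t,x)=\sup_u\EE\Big[\frac12\int_t^T\tr\ell(u_s)\,ds+\psi(\xi_T)\;\Big|\;\xi_t=x\Big]\enspace.
\]
With $f(\lambda)=\max_{a\in J}(a\lambda+\ell(a))$, the associated Hamilton-Jacobi-Bellman equation reads
\begin{equation}\label{HJB}
-\frac{\partial v}{\partial t}-\frac12\tr f(D^2v)=0\quad\text{in }[0,T)\times\R^d,\qquad v(T,\cdot)=\psi\enspace.
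\end{equation}
In the sequel, $f$ is any continuous nondecreasing function, convex or not. We consider Hessians with spectrum in a given interval, normalized to be $[-1,1]$.

In~\cite{FTW}, Fahim, Touzi and Warin discretized fully nonlinear equations in time by means of weighted conditional expectations along an uncontrolled diffusion. A single estimator of the Hessian serves for all the controls, so a time step needs only $O(d^2)$ conditional expectations. However, the monotonicity required by the theorem of Barles and Souganidis~\cite{BS} is obtained only when the diffusion matrices are close to each other. Guo, Zhang and Zhuo~\cite{GZZ} weakened this restriction.

In~\cite{AF2,AF3}, Akian and Fodjo removed the restriction by using polynomial weights of higher degree. They combined the resulting schemes with their probabilistic max-plus method~\cite{AF1}, which, following McEneaney, Kaise and Han~\cite{MKH}, alternates expectations and suprema of quadratic forms. The new weights depend nonlinearly on the diffusion matrix, so the controls no longer share one estimator of the Hessian.

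Each conditional expectation has to be estimated, for instance by a regression. We therefore ask how many of them a monotone scheme needs, and whether max-plus operations can reduce this number. We answer these questions for~\eqref{HJB}, within the class of schemes of Definition~\ref{def-scheme}. These schemes are built from monotone probabilistic steps, with arbitrary increments and weights, and from max-plus and min-plus linear operators with quadratic kernels. They are required to keep quadratic forms quadratic until their last operation.

Without max-plus and min-plus operators, the number grows exponentially with $d$ as soon as $f$ is not affine, and we find the exact rate of growth in the uniformly elliptic case (Theorem~\ref{th-prob}). With these operators, the answer depends on whether $f$ is \emph{operator monotone}, that is, on whether $\Gamma\le\Gamma'$ implies $f(\Gamma)\le f(\Gamma')$ for matrices of all sizes. The ellipticity of~\eqref{HJB} only requires this inequality for the traces. If $f$ is operator monotone, any given consistency error per dimension is reached with a number of expectations independent of $d$. Otherwise, exponentially many are needed below a threshold, which is exactly the distance from $f$ to the operator monotone functions (Theorem~\ref{th-main}). In the first case, we also show that the schemes converge at the first order, up to a logarithm, for bounded terminal data whose Hessian has norm at most $\rho<1$ (Theorem~\ref{th-conv} and Corollary~\ref{cor-conv}). All these results count operations on functions, and we make no claim about the cost of a space discretization.

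Obstructions to monotone discretizations go back to Motzkin and Wasow~\cite{MW}. They usually concern the width of a stencil in a fixed dimension, see for instance~\cite{Rei}. Closer to our lower bounds, Aubrun and Szarek~\cite{AS} showed that polytopes approximating the positive semidefinite matrices of trace one have exponentially many vertices, and Fawzi~\cite{Faw} gave a lower bound on their extension complexity. An exponential bound for finite stencils is thus to be expected. Theorem~\ref{th-prob} covers in addition signed weights with arbitrary supports, and identifies the exponent.

Two special cases of the positive result have antecedents. For $f(\lambda)=\lambda/(1-\tau\lambda)$, a Legendre transform turns~\eqref{HJB} into the heat equation. This is known from the work of Loeper~\cite{Loe} on market impact and from the theory of Bass martingales~\cite{BBST}, and it is our building block. For the logarithm, Berman~\cite{Ber} proved that the Sinkhorn algorithm converges at the first order to a parabolic Monge-Amp\`ere equation with smooth data. We also borrow the Gauss quadrature of Loewner's integral formula, which Fawzi, Saunderson and Parrilo~\cite{FSP} used in semidefinite programming. To our knowledge, the schemes for general operator monotone functions and the converse statement are new.

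Section~\ref{sec-schemes} defines the schemes and their cost. Purely probabilistic schemes are treated in Section~\ref{sec-prob}. In Section~\ref{sec-om}, we construct the schemes for operator monotone functions and estimate their error. The threshold is established in Section~\ref{sec-threshold}.

\section{Probabilistic max-plus schemes and their cost}\label{sec-schemes}

We denote by $\|\cdot\|$ the Euclidean norm of vectors and the spectral norm of matrices. We set $\BB_d=\{\Gamma\in\Sy_d:\|\Gamma\|\le1\}$ and $q_\Gamma(x)=\frac12x\tp\Gamma x$. Let $\DD$ be the space of continuous functions on $\R^d$ with at most quadratic growth. A time discretization of~\eqref{HJB} with step $h>0$ has the form
\begin{equation}\label{scheme}
v^h(t,\cdot)=T_h(v^h(t+h,\cdot)),\qquad v^h(T,\cdot)=\psi\enspace.
\end{equation}
For the above control problem, the operator of~\cite{AF2,AF3} is
\begin{equation}\label{AF}
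T_h(\phi)(x)=\sup_u\Big\{\EE\big[\phi(x+\underline\sigma W_h)\big(1+\mathcal P^2_{\Sigma(u),k}(h^{-1/2}W_h)\big)\big]+\frac h2\tr\ell(u)\Big\}\enspace.
\end{equation}
Here $u=\underline\sigma(I+\Sigma(u)\Sigma(u)\tp)\underline\sigma\tp$, and $\mathcal P^2_{\Sigma,k}$ is an even polynomial of degree $4k+2$ with zero Gaussian mean. This operator is monotone if $\tr(\Sigma(u)\Sigma(u)\tp)\le4k+2$ for all $u$.

More generally, we allow the following operations.
\begin{itemize}
\item[(P)] A \emph{probabilistic step of cost $k$} is a monotone operator $P$ defined on $\DD$, which commutes with the addition of affine functions and can be written as
\[
P(\phi)(x)=\Psi\Big(\int\phi(x+w)\,m_1(dw),\dots,\int\phi(x+w)\,m_k(dw)\Big)\enspace.
\]
The map $\Psi:\R^k\to\R$ is arbitrary, and the $m_i$ are signed measures with $\int(1+\|w\|^2)\,|m_i|(dw)<\infty$.
\item[(Q)] A \emph{max-plus step} sends $\phi$ to $x\mapsto\sup_{y\in\R^l}\{\phi(L(x,y))+Q(x,y)\}$, where $L:\R^d\times\R^l\to\R^d$ is linear and $Q$ is a homogeneous quadratic form. A \emph{min-plus step} is the same with an infimum.
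\item[(C)] A convex combination of finitely many functions.
\item[(S)] A \emph{switching} sends $\phi_1,\dots,\phi_j$ to $x\mapsto\Psi(\phi_1(x),\dots,\phi_j(x))$, where $\Psi$ is nondecreasing and commutes with the addition of a constant. Examples are the maximum, the minimum and the addition of a constant.
\end{itemize}

When it is monotone, the operator~\eqref{AF} is a probabilistic step whose cost is the dimension of the linear span of its weights. So is the operator of~\cite{FTW}, with cost $1+d(d+1)/2$.

\begin{definition}\label{def-scheme}
A \emph{scheme} $T_h$ is a finite sequence of such operations, each applied to the input or to earlier results. We require that, for every input $q_\Gamma$ with $\Gamma\in\BB_d$:
\begin{enumerate}
\item the functions maximized (resp.\ minimized) in (Q) are strictly concave (resp.\ strictly convex) in $y$;
\item the arguments of a switching differ by constants, unless this switching is the last operation.
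\end{enumerate}
The \emph{cost} of the scheme is the sum of the costs of its probabilistic steps. The scheme is \emph{purely probabilistic} if it contains no step (Q). Its \emph{defect} is
\[
\sup_{\Gamma\in\BB_d}\Big|\frac{2}{hd}\,T_h(q_\Gamma)(0)-\frac1d\tr f(\Gamma)\Big|\enspace.
\]
\end{definition}

The defect is the consistency error on quadratic forms, per dimension. We denote by $r_d(f,\eps)$ the least cost of a scheme with defect at most $\eps$, and by $r^{\mathrm p}_d(f,\eps)$ the same quantity for purely probabilistic schemes. The operations may depend on $h$ and $d$ in any way, and none of our bounds on the cost depends on $h$. The operations (Q), (C) and (S) are free, which only strengthens the lower bounds. The schemes constructed in Section~\ref{sec-om} use at most two steps (Q) per expectation.

We shall use Loewner's theorem in two forms~\cite[Section V.4]{Bha}. First, a real function on an open interval is operator monotone if and only if it has an analytic continuation to the upper half-plane with nonnegative imaginary part. Second, $g$ is operator monotone on $(-1,1)$ if and only if
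\begin{equation}\label{loewner}
g(\lambda)=g(0)+g'(0)\int_{-1}^1g_\tau(\lambda)\,\nu(d\tau),\qquad g_\tau(\lambda):=\frac{\lambda}{1-\tau\lambda}\enspace,
\end{equation}
with $g'(0)\ge0$ and $\nu$ a probability measure.

We say that a real function $y$ on $\{\Gamma\in\Sy_d:\|\Gamma\|<1\}$ is a \emph{Loewner function} if, for all $\Gamma\in\Sy_d$ and $B\ge0$, the map $t\mapsto y(\Gamma+tB)$ is operator monotone on the interval where $\|\Gamma+tB\|<1$. In particular, $y$ is nondecreasing.

\begin{lemma}\label{lem-structure}
Let $T_h$ be a scheme with probabilistic steps $P_1,\dots,P_s$. For the input $q_\Gamma$, $\Gamma\in\BB_d$, the argument of $P_b$ is of the form $q_{H_b(\Gamma)}$ plus a constant. Moreover:
\begin{enumerate}
\item[(i)] If $T_h(q_{\Gamma_1})(0)<T_h(q_{\Gamma_0})(0)$, then $P_b(q_{H_b(\Gamma_1)})(0)<P_b(q_{H_b(\Gamma_0)})(0)$ for some $b$.
\item[(ii)] For all $b$ and $w\in\R^d$, the map $\Gamma\mapsto q_{H_b(\Gamma)}(w)$ is a Loewner function. If the scheme is purely probabilistic, then $H_b(\Gamma)=\Gamma$.
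\end{enumerate}
\end{lemma}

\begin{proof}
We follow the action of each operation on functions $q_H+c$. Since $q_H(x+\cdot)-q_H$ is affine, a step (P) keeps $H$ and adds $P(q_H)(0)$ to $c$. A step (Q) keeps $c$ and replaces $H$ by the Schur complement
\[
H'=\Theta_{xx}-\Theta_{xy}\Theta_{yy}^{-1}\Theta_{yx},\qquad\Theta=L\tp HL+D^2Q\enspace.
\]
A step (C) averages the pairs $(H,c)$. A switching applies $\Psi$ to the values at $0$ and, unless it is the last operation, keeps the common matrix $H$. Hence $T_h(q_\Gamma)(0)$ is a fixed nondecreasing function of the numbers $P_b(q_{H_b(\Gamma)})(0)$. This proves (i) and the last assertion of (ii).

Fix $\Gamma$ and $B\ge0$ such that the interval $\{t:\|\Gamma+tB\|<1\}$ is nonempty. We claim that each matrix $H$ produced from $\Gamma+tB$ is given on this interval by a rational function of $t$, whose imaginary part is positive semidefinite in the upper half-plane outside a finite set. This holds for the input, and only (Q) needs to be checked. The matrix $\Theta$ inherits the property from $H$. By Definition~\ref{def-scheme}, the rational function $\det\Theta_{yy}$ does not vanish on the interval, so it has finitely many zeros. For $x\in\R^d$, the vector $\xi=(x,-\Theta_{yy}^{-1}\Theta_{yx}x)$ satisfies $\Theta\xi=(H'x,0)$. Therefore
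\[
\operatorname{Im}(x\tp H'x)=\operatorname{Im}(\xi^*\Theta\xi)=\xi^*(\operatorname{Im}\Theta)\xi\ge0\enspace,
\]
which proves the claim. The imaginary part of a rational function changes sign near a pole. So $t\mapsto q_H(w)$ has no pole in the upper half-plane, and Loewner's theorem gives (ii).
\end{proof}

The next lemma reduces weights of any sign to one positive measure, whose mass is bounded by the cost.

\begin{lemma}\label{lem-dom}
Let $P$ be a probabilistic step of cost $k$, let $\omega$ be a nonnegative quadratic form, and let $\Omega=\{\omega>0\}$. There exists a positive measure $\pi$ on $\Omega$, of mass at most $k$, with the following property. If $\phi_0,\phi_1\in\DD$ satisfy $P(\phi_1)(0)<P(\phi_0)(0)$ and $\phi_1-\phi_0=\omega Z$ with $Z$ bounded, then $\int Z\,d\pi'\le0$ for some probability measure $\pi'\le\pi$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the span of the measures $\omega m_1,\dots,\omega m_k$ on $\Omega$, with the total variation norm. By Auerbach's lemma, $\mathcal V$ has a basis of unit vectors $e_i$ whose coordinate forms have norm one. Set $\pi=\sum_i|e_i|$. Its mass is at most $k$, and every probability measure in $\mathcal V$ is bounded above by $\pi$.

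The linear forms $m\mapsto\int\chi\,dm$, with $\chi\ge0$ bounded and continuous on $\Omega$, make up a convex cone in the dual of $\mathcal V$. Suppose that the form $m\mapsto\int Z\,dm$ is given by such a function $\chi$. Then $\phi_1$ and $\phi_0+\omega\chi\in\DD$ have the same integrals against $m_1,\dots,m_k$. This gives $P(\phi_1)(0)=P(\phi_0+\omega\chi)(0)\ge P(\phi_0)(0)$, a contradiction.

So this form is outside the cone. By separation in finite dimension, there is a nonzero $m\in\mathcal V$ with $\int Z\,dm\le0\le\int\chi\,dm$ for all such $\chi$. The measure $m$ is positive, and we normalize it to get $\pi'$.
\end{proof}

\section{The cost of purely probabilistic schemes}\label{sec-prob}

For $\Lambda\ge1$, Specht's ratio~\cite{Spe} is
\[
S(\Lambda)=\max_{0\le\alpha\le1}\big(1+\alpha(\Lambda-1)\big)\Lambda^{-\alpha}\enspace.
\]
For $\Lambda>1$, it equals $(\Lambda-1)\Lambda^{1/(\Lambda-1)}/(e\log\Lambda)$, which is greater than $1$.

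\begin{theorem}\label{th-prob}
Assume that $f$ is Lipschitz continuous on $[-1,1]$. Let $a_-$ and $a_+$ be the essential infimum and supremum of $f'$, assume that $a_->0$, and set $\Lambda=a_+/a_-$. There exist an absolute constant $C$ and $\eps_0=\eps_0(f,d)>0$ such that, for $0\le\eps\le\eps_0$,
\[
e^{-(\Lambda-1)^2/(16d)}\,S(\Lambda)^{d/2}\;\le\; r_d^{\mathrm p}(f,\eps)\;\le\; Cd^3\Lambda\,e^{4(\Lambda-1)\sqrt d}\,S(\Lambda)^{d/2}\enspace.
\]
\end{theorem}

Let $G$ be a standard normal vector of $\R^d$, and let $A$ be positive definite. By integration in polar coordinates, $A^{1/2}G/\|A^{1/2}G\|$ has the density
\begin{equation}\label{density}
\theta\mapsto(\det A)^{-1/2}(\theta\tp A^{-1}\theta)^{-d/2}
\end{equation}
with respect to the uniform probability on the unit sphere. This formula enters both bounds. The upper bound relies on the following lemma.

\begin{lemma}\label{lem-net}
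There are at most $Cd^3\Lambda e^{4(\Lambda-1)\sqrt d}S(\Lambda)^{d/2}$ unit vectors $\theta_i$, with $C$ an absolute constant, such that every $A$ with $I\le A\le\Lambda I$ is a nonnegative combination of the matrices $\theta_i\theta_i\tp$.
\end{lemma}

\begin{proof}
By Farkas' lemma, it is enough that the $\theta_i$ meet every set $\Omega_B=\{\theta:\theta\tp B\theta>0\}$ for which $\tr(AB)>0$ for some such $A$. We first bound the measure of these sets from below.

Let $Y=G\tp A^{1/2}BA^{1/2}G-\tr(AB)$. It is a linear combination of independent centered $\chi^2_1$ variables, so $\EE Y^4\le15(\EE Y^2)^2$. The Cauchy--Schwarz and H\"older inequalities give
\[
\PP(Y>0)\ge\frac{(\EE|Y|)^2}{4\,\EE Y^2}\ge\frac{(\EE Y^2)^2}{4\,\EE Y^4}\ge\frac1{60}\enspace.
\]
The variable $Y'=G\tp AG/\|G\|^2$ has mean $\bar a=\tr A/d\ge1$ and variance
\[
\frac{2\tr(A-\bar aI)^2}{d(d+2)}\le\frac{(\Lambda-1)^2}{2d}\enspace.
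\]
So, with probability at least $\frac1{60}-\frac1{128}>\frac1{120}$, we have both $Y>0$ and $Y'\le\bar a+8(\Lambda-1)/\sqrt d$. On this event, $A^{1/2}G/\|A^{1/2}G\|$ belongs to $\Omega_B$, and the density~\eqref{density} at this point is
\[
(\det A)^{-1/2}(Y')^{d/2}\le S(\Lambda)^{d/2}e^{4(\Lambda-1)\sqrt d}\enspace.
\]
Here we used $\bar a\le S(\Lambda)(\det A)^{1/d}$, which holds because the logarithm lies above its chord on $[1,\Lambda]$. Hence the uniform measure of $\Omega_B$ is at least $p=\frac1{120}S(\Lambda)^{-d/2}e^{-4(\Lambda-1)\sqrt d}$.

The sets $\Omega_B$ are positivity sets of functions in a space of dimension $D=d(d+1)/2$, so their Vapnik--Chervonenkis dimension is at most $D$. By the theorem of Haussler and Welzl~\cite{HW}, there are $O((D/p)\log(D/p))$ points meeting all those of measure at least $p$. Finally, $\log(D/p)=O(d\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-prob}]
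\emph{Upper bound.} By Lemma~\ref{lem-net}, each $A$ with $a_-I\le A\le a_+I$ can be written as $\sum_i\alpha_i(A)\theta_i\theta_i\tp$, with $\alpha_i(A)\ge0$ and $\sum_i\alpha_i(A)=\tr A\le da_+$. Let $\zeta=\sqrt{hda_+}$ and $\Delta_i\phi(x)=\zeta^{-2}(\phi(x+\zeta\theta_i)+\phi(x-\zeta\theta_i)-2\phi(x))$. Define
\[
P(\phi)=\phi+\frac h2\inf_{\Gamma'\in\BB_d}\;\sup_{a_-I\le A\le a_+I}\Big\{\tr f(\Gamma')-\tr(A\Gamma')+\sum_i\alpha_i(A)\Delta_i\phi\Big\}\enspace.
\]
For each $A$, the coefficient of $\phi(x)$ is $1-h\zeta^{-2}\tr A\ge0$. So $P$ is a probabilistic step, and its cost is one more than the number of directions. We also have
\[
\tr f(\Gamma)-\tr f(\Gamma')\le\sup_A\tr(A(\Gamma-\Gamma'))\enspace.
\]
For smooth $f$, this holds because the gradient of $\tr f$ at $\Gamma$ is $f'(\Gamma)$, and the general case follows by mollification. Hence $P(q_\Gamma)=q_\Gamma+\frac h2\tr f(\Gamma)$, and the defect is zero.

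\emph{Lower bound.} Fix $j\in\{0,\dots,d\}$ and let $s_j=(1+(\Lambda-1)j/d)^{d/2}\Lambda^{-j/2}$. Choose a diagonal matrix $D_0$ whose entries are points of $(-1,1)$ where $f$ is differentiable, such that $A=f'(D_0)$ has $j$ entries close to $a_+$ and $d-j$ entries close to $a_-$. If they are close enough, there is $\kappa>d/\tr A$ such that
\[
\kappa^{-d/2}(\det A)^{-1/2}>\lceil s_j\rceil-1\enspace.
\]
Let $D_1=D_0+t(A^{-1}-\kappa I)$. The derivative of $\tr f(D_1)$ at $t=0$ is $d-\kappa\tr A<0$. We can thus fix $t>0$ and $\eps_0>0$ such that $D_1\in\BB_d$ and $\tr f(D_0)-\tr f(D_1)>2d\eps_0$.

Consider a purely probabilistic scheme of cost $r$ and defect at most $\eps_0$. Let $\pi$ be the sum of the measures that Lemma~\ref{lem-dom} associates with its probabilistic steps, for $\omega(w)=t\|w\|^2/2$. The mass of $\pi$ is at most $r$. For every orthogonal matrix $U$, we have $T_h(q_{UD_1U\tp})(0)<T_h(q_{UD_0U\tp})(0)$. Write $\theta=w/\|w\|$. Lemmas~\ref{lem-structure} and~\ref{lem-dom} give a probability measure $\pi'\le\pi$ such that $\int\theta\tp UA^{-1}U\tp\theta\,d\pi'\le\kappa$. By Jensen's inequality,
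\[
\kappa^{-d/2}\le\int(\theta\tp UA^{-1}U\tp\theta)^{-d/2}\,d\pi\enspace.
\]
Averaging over $U$ and using~\eqref{density}, we get $\kappa^{-d/2}\le r(\det A)^{1/2}$. Since $r$ is an integer, $r\ge s_j$.

The second derivative of $\alpha\mapsto\log(1+\alpha(\Lambda-1))-\alpha\log\Lambda$ is at least $-(\Lambda-1)^2$, and its first derivative vanishes at its maximizer. Taking $j/d$ within $1/(2d)$ of this point gives the stated bound.
\end{proof}

\begin{remark}
For fixed $\Lambda>1$, the weights in~\eqref{AF} thus span a space of exponential dimension whenever the operator is monotone, and no other choice of weights or increments avoids this. Moreover, $\log S(\Lambda)\sim(\Lambda-1)^2/8$ as $\Lambda\to1$. So, for a bounded sequence of ratios $\Lambda_d$, the cost in Theorem~\ref{th-prob} is polynomial in $d$ if and only if $\Lambda_d-1=O(\sqrt{(\log d)/d})$.
\end{remark}

\section{Schemes for operator monotone functions and their error estimates}\label{sec-om}

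Let $E_s\phi(x)=\EE[\phi(x+W_s)]$. Let $M_0$ be the identity and, for $\tau>0$, let
\[
M_\tau\phi(x)=\sup_y\Big\{\phi(y)-\frac{\|x-y\|^2}{2\tau}\Big\},\qquad
M_{-\tau}\phi(x)=\inf_y\Big\{\phi(y)+\frac{\|x-y\|^2}{2\tau}\Big\}\enspace.
\]
These are the convolutions of Lasry and Lions~\cite{LL}. For $\tau\in\R$ and $s\ge0$, we set
\[
R_{\tau,s}=M_{-\tau}E_sM_\tau\enspace.
\]
When $\tau<0$, the function $M_\tau\phi$ gives the coefficients of $\phi$ in a max-plus basis of concave quadratic forms, as in~\cite{AGL}. The operator $R_{\tau,s}$ takes the expectation of these coefficients and then forms the corresponding max-plus linear combination.

Consider first a rational operator monotone function
\begin{equation}\label{rational}
g=c_0+\sum_{i=1}^nc_i\,g_{\tau_i},\qquad c_1,\dots,c_n>0,\quad-1\le\tau_1<\dots<\tau_n\le1\enspace.
\end{equation}
We associate with it two monotone operators, each using $n$ expectations:
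\begin{equation}\label{twoschemes}
\begin{aligned}
\Tu_h(\phi)&=R_{\tau_1,c_1h}\cdots R_{\tau_n,c_nh}\,\phi+\tfrac12hd\,c_0\enspace,\\
\Tl_h(\phi)&=R_{\tau_n,c_nh}\cdots R_{\tau_1,c_1h}\,\phi+\tfrac12hd\,c_0\enspace.
\end{aligned}
\end{equation}

Let $\K(a,b)$ be the set of $C^{1,1}$ functions with $aI\le D^2\phi\le bI$ almost everywhere. Fix $0<\rho<1$ and a bounded function $\psi\in\K(-\rho,\rho)$. If $f$ is nonconstant and operator monotone on $(-1,1)$, then $f'>0$, and we extend the restriction of $f$ to $[-\rho,\rho]$ to an increasing bi-Lipschitz map of $\R$. Equation~\eqref{HJB} is then uniformly parabolic. It satisfies the comparison principle and has a unique bounded uniformly continuous viscosity solution $v_f$~\cite{CIL}. The estimates below show that $v_f$ does not depend on the extension. We also recall that a function with bounded $\partial_tv$ and $D^2v$ which is a subsolution or a supersolution almost everywhere is one in the viscosity sense~\cite{CKS}.

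\begin{theorem}\label{th-conv}
Let $g$ be as in~\eqref{rational} with $n\ge1$, and let $\psi\in\K(-\rho,\rho)$ be bounded, with $\rho<1$. For all $h>0$ and all integers $N$ with $0\le Nh\le T$,
\[
\Tl_h^N(\psi)\le v_g(T-Nh,\cdot)\le\Tu_h^N(\psi)\le\Tl_h^N(\psi)+\frac{(n-1)hd}{2}\big(g(\rho)-g(-\rho)\big)\enspace.
\]
\end{theorem}

The two schemes thus enclose the solution, with a bound on the gap that does not depend on the horizon. The proof uses two lemmas. We say that $\tau$ is \emph{admissible} for $[a,b]$ if $\tau a<1$ and $\tau b<1$.

\begin{lemma}\label{lem-R}
Let $\tau$ and $\sigma$ be admissible for $[a,b]$.
\begin{enumerate}
\item[(i)] $M_\tau$ is a bijection from $\K(a,b)$ onto $\K(g_\tau(a),g_\tau(b))$, with inverse $M_{-\tau}$. The number $\sigma-\tau$ is admissible for $[g_\tau(a),g_\tau(b)]$, and $M_{\sigma-\tau}M_\tau=M_\sigma$ on $\K(a,b)$.
\item[(ii)] $(R_{\tau,s})_{s\ge0}$ is a semigroup of monotone maps of $\K(a,b)$. These maps commute with translations and with the addition of affine functions. They are nonexpansive for the sup-norm and continuous for the locally uniform convergence.
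\item[(iii)] For $\phi\in\K(a,b)$ and $aI\le\Gamma\le bI$,
\[
\tfrac{sd}2g_\tau(a)\le R_{\tau,s}\phi-\phi\le\tfrac{sd}2g_\tau(b),\qquad R_{\tau,s}q_\Gamma=q_\Gamma+\tfrac s2\tr g_\tau(\Gamma)\enspace.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The map $y\mapsto x=y-\tau D\phi(y)$ is the gradient of a strongly convex $C^{1,1}$ function, so it is a bi-Lipschitz bijection of $\R^d$. The point $y$ is the unique optimizer in $M_\tau\phi(x)$, and
\begin{equation}\label{charac}
M_\tau\phi(x)=\phi(y)-\tfrac\tau2\|D\phi(y)\|^2,\qquad DM_\tau\phi(x)=D\phi(y)\enspace.
\end{equation}
Differentiating gives $D^2M_\tau\phi(x)=g_\tau(D^2\phi(y))$ almost everywhere. The admissibility of $\sigma-\tau$ follows from $1-(\sigma-\tau)g_\tau(\lambda)=(1-\sigma\lambda)/(1-\tau\lambda)$. Applying~\eqref{charac} twice gives the composition rule. The case $\sigma=0$, used for both intervals, gives the inverse. This proves (i).

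The operator $E_s$ preserves each class $\K(a',b')$, and $\frac{sd}2a'\le E_s\phi-\phi\le\frac{sd}2b'$ on this class. Also $E_sq_H=q_H+\frac s2\tr H$ and $M_\tau q_\Gamma=q_{g_\tau(\Gamma)}$. All the operators are monotone and commute with translations and with the addition of constants, so they are nonexpansive. Together with (i), this gives (iii) and the semigroup property.

If $\phi_p(x)=\phi(x)+p\cdot x$, then $M_\tau\phi_p(x)=M_\tau\phi(x+\tau p)+p\cdot x+\frac\tau2\|p\|^2$. This transformation of $M_\tau\phi$ commutes with $E_s$, so $R_{\tau,s}$ commutes with the addition of affine functions.

Finally, if a sequence converges locally uniformly in $\K(a,b)$, then so do the gradients, and the functions have a common quadratic bound. The continuity of $M_\tau$ then follows from~\eqref{charac}, and that of $E_s$ from dominated convergence.
\end{proof}

These semigroups do not commute, but their commutators have a sign.

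\begin{lemma}\label{lem-comm}
If $\sigma<\tau$ are admissible for $[a,b]$, then $R_{\tau,t}R_{\sigma,s}\le R_{\sigma,s}R_{\tau,t}$ on $\K(a,b)$, for all $s,t\ge0$.
\end{lemma}

\begin{proof}
Conjugation by $M_\sigma$ preserves the order and turns $R_{\sigma,s}$ and $R_{\tau,t}$ into $E_s$ and $R_{\tau-\sigma,t}$. We may therefore assume that $\sigma=0<\tau$. We use the following form of the duality for Bass martingales (compare~\cite{BBST}):
\begin{equation}\label{bass}
R_{\tau,t}\phi(x)=\max_Z\EE\Big[\phi(x+Z)-\frac{\|Z-W_t\|^2}{2\tau}\Big]\enspace,
\end{equation}
where $Z$ ranges over the centered square integrable functions of $W_t$.

To prove it, recall that $R_{\tau,t}\phi(x)$ is the minimum over $y$ of $\EE[M_\tau\phi(y+W_t)]+\|x-y\|^2/(2\tau)$. For all $y$ and $Z$,
\[
M_\tau\phi(y+W_t)\ge\phi(x+Z)-\frac{\|y-x+W_t-Z\|^2}{2\tau}\enspace.
\]
Taking expectations gives the inequality $\ge$ in~\eqref{bass}, since $W_t-Z$ is centered. At the optimal $y$, we have $x=y+\tau\EE[DM_\tau\phi(y+W_t)]$. So $Z=y-x+W_t+\tau DM_\tau\phi(y+W_t)$ is centered, and it achieves equality by~\eqref{charac}.

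Now apply~\eqref{bass} to $E_s\phi$. A maximum of averages is at most the average of the maxima, so $R_{\tau,t}E_s\phi\le E_sR_{\tau,t}\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-conv}]
We may assume that $c_0=0$. We work on $\K=\K(-\rho,\rho)$, for which all the $\tau_i$ are admissible. We view compositions as words in the letters $R_i=R_{\tau_i,c_ih}$. By Lemma~\ref{lem-comm}, exchanging two adjacent letters so as to move the smaller index to the left can only increase the operator. Sorting the letters, we get, for all integers $M\ge1$,
\begin{equation}\label{sandwich}
\Tl_h\le\Tl_{h/M}^M\le\Tu_{h/M}^M\le\Tu_h\enspace.
\end{equation}

\emph{The gap.} In the word $\Tu_h^N=(R_1\cdots R_n)^N$, label by $(i,k)$ the $k$th occurrence of $R_i$ from the left. Rearrange the letters by increasing $k+i$, and by decreasing $i$ when $k+i$ is the same. If $i<j$ and $(i,k)$ was to the left of $(j,l)$, then $k\le l$, so $k+i<l+j$ and this order is kept. Occurrences of the same letter also keep their order. The new word is thus reached by exchanges of the above type, and it is at least $\Tu_h^N$.

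The new word is also obtained from $\Tl_h^{N+n-1}=(R_n\cdots R_1)^{N+n-1}$ by deleting $n-1$ occurrences of each letter. Using Lemma~\ref{lem-R}(iii) first for the deleted letters, and then for the $n-1$ extra factors $\Tl_h$, we obtain, for all $\phi\in\K$,
\begin{equation}\label{gap}
\begin{aligned}
\Tu_h^N(\phi)&\le\Tl_h^{N+n-1}(\phi)-\tfrac{(n-1)hd}2g(-\rho)\\
&\le\Tl_h^N(\phi)+\tfrac{(n-1)hd}2\big(g(\rho)-g(-\rho)\big)\enspace.
\end{aligned}
\end{equation}

\emph{The limit.} By~\eqref{sandwich}, $\Tl_{t/N}^N\le\Tl_{t/(NM)}^{NM}\le\Tu_{t/(NM)}^{NM}\le\Tu_{t/M}^M$ for all $N$ and $M$. With~\eqref{gap}, this shows that $\Tl_{t/N}^N(\phi)$ and $\Tu_{t/N}^N(\phi)$ have a common limit $V_t\phi\in\K$, which lies between them. The convergence is uniform in $x$ and in $\phi\in\K$. By Lemma~\ref{lem-R}(ii) and (iii), $|V_t\phi-V_s\phi|\le C|t-s|$, with $C$ independent of $\phi$. The identity $V_{s+t}=V_sV_t$ holds when $s/t$ is rational, by taking a common time step, and then for all $s,t$ by continuity.

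\emph{The equation.} Let $\phi\in\K$ be twice differentiable at $x$, with Hessian $\Gamma$. The functions
\[
\phi^s(y)=s^{-1}\big(\phi(x+\sqrt s\,y)-\phi(x)-\sqrt s\,D\phi(x)\cdot y\big)
\]
belong to $\K$ and converge locally uniformly to $q_\Gamma$ as $s\to0$. The scaling $\phi\mapsto s^{-1}\phi(\sqrt s\,\cdot)$ commutes with $M_\tau$ and turns $E_{cs}$ into $E_c$. Hence Lemma~\ref{lem-R} gives
\[
s^{-1}\big(\Tu_s(\phi)(x)-\phi(x)\big)=\Tu_1(\phi^s)(0)\longrightarrow\Tu_1(q_\Gamma)(0)=\tfrac12\tr g(\Gamma)\enspace.
\]
The same limit holds for $\Tl_s$, and so for $V_s$. The bounded function $v(t,\cdot)=V_{T-t}\psi$ is Lipschitz continuous in $t$ and belongs to $\K$ for each $t$. By Rademacher's theorem and the semigroup property, it satisfies~\eqref{HJB} for $g$ almost everywhere. It is therefore equal to $v_g$.
\end{proof}

Let now $f$ be any nonconstant operator monotone function on $(-1,1)$, with measure $\nu$ in~\eqref{loewner}. Let $f_n$ be obtained by replacing $\nu$ with its Gauss quadrature, which is a probability measure on at most $n$ points of $[-1,1]$ with the same moments up to the order $2n-1$. Then $f_n$ has the form~\eqref{rational}. Expanding $g_\tau(\lambda)=\sum_{j\ge0}\tau^j\lambda^{j+1}$, we get
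\begin{equation}\label{gauss}
\sup_{[-\rho,\rho]}|f-f_n|\le\eps_n:=\frac{2f'(0)\rho^{2n+1}}{1-\rho}\enspace.
\end{equation}

\begin{corollary}\label{cor-conv}
Let $f$ be nonconstant and operator monotone on $(-1,1)$, and let $\psi\in\K(-\rho,\rho)$ be bounded, with $\rho<1$. Let $v^h$ solve~\eqref{scheme} for either of the operators~\eqref{twoschemes} associated with $f_n$. Then, at all discretization times,
\[
|v^h-v_f|\le\frac{d\,f'(0)\,\rho}{1-\rho}\big((n-1)h+T\rho^{2n}\big)\enspace.
\]
In particular, $n=\lceil\log h/(2\log\rho)\rceil$ gives an error in $O(d\,h\log(1/h))$ as $h\to0$, with a constant independent of $d$.
\end{corollary}

\begin{proof}
We have $f_n(\rho)-f_n(-\rho)\le2f'(0)\rho/(1-\rho)$, so Theorem~\ref{th-conv} bounds $|v^h-v_{f_n}|$ by the first term. Since $v_{f_n}(t,\cdot)\in\K(-\rho,\rho)$, it follows from~\eqref{gauss} that the functions $v_{f_n}\mp(T-t)d\eps_n/2$ are respectively a subsolution and a supersolution of~\eqref{HJB} almost everywhere. The comparison principle gives $|v_{f_n}-v_f|\le Td\eps_n/2$, which is the second term.
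\end{proof}

\section{The threshold between bounded and exponential cost}\label{sec-threshold}

We now show that no scheme of subexponential cost has, in high dimension, a smaller defect than those of the previous section. Let $\OM$ be the cone of continuous functions on $[-1,1]$ that are operator monotone on $(-1,1)$. Let $\OM^{\mathrm p}\subset\OM$ be the cone of nondecreasing affine functions. Both are convex and closed for the sup-norm. We denote by $\delta(f)$ and $\delta^{\mathrm p}(f)$ the distances from $f$ to these cones.

\begin{theorem}\label{th-main}
Let $f$ be continuous and nondecreasing on $[-1,1]$, and let $\eps>0$.
\begin{enumerate}
\item[(i)] If $\eps>\delta(f)$, then $r_d(f,\eps)$ is bounded independently of $d$.
\item[(ii)] If $\eps<\delta(f)$, there exist $c,C,d_0>0$, depending only on $f$ and $\eps$, such that $e^{cd}\le r_d(f,\eps)\le e^{Cd}$ for all $d\ge d_0$.
\end{enumerate}
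In particular, $\sup_dr_d(f,\eps)$ is finite for all $\eps>0$ if and only if $f$ is operator monotone on $(-1,1)$. Assertions (i) and (ii) also hold with $r^{\mathrm p}_d$ and $\delta^{\mathrm p}$ in place of $r_d$ and $\delta$.
\end{theorem}

The lower bound comes from a random pair of matrices which $\tr f$ ranks in one order, and which any given Loewner function ranks in the opposite order with probability exponentially close to one. We start with a Harnack inequality that does not depend on the dimension. For a Loewner function $y$, we denote by $\dot y(\Gamma)\ge0$ the derivative of $t\mapsto y(\Gamma+tI)$ at $0$.

\begin{lemma}\label{lem-harnack}
For each $\rho<1$, there exists $K$, depending only on $\rho$, such that, for all Loewner functions $y$ and all $\Gamma,\Gamma'$ of norm at most $\rho$,
\[
K^{-1}\dot y(0)\le\dot y(\Gamma)\le K\dot y(0),\qquad|y(\Gamma)-y(\Gamma')|\le K\dot y(0)\|\Gamma-\Gamma'\|\enspace.
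\]
\end{lemma}

\begin{proof}
Let $s=(1-\rho)/4$. The map $t\mapsto y(\Gamma+tI)$ is operator monotone on $(-4s,4s)$. By~\eqref{loewner} after rescaling, its derivative lies between $\frac49\dot y(\Gamma)$ and $4\dot y(\Gamma)$ on $[-2s,2s]$. If $\|\Gamma-\Gamma'\|\le s$, the monotonicity of $y$ gives
\[
\tfrac89s\,\dot y(\Gamma')\le y(\Gamma'+sI)-y(\Gamma'-sI)\le y(\Gamma+2sI)-y(\Gamma-2sI)\le16s\,\dot y(\Gamma)\enspace,
\]
so $\dot y(\Gamma')\le18\dot y(\Gamma)$. It also gives
\[
y(\Gamma')\le y(\Gamma+\|\Gamma-\Gamma'\|I)\le y(\Gamma)+4\dot y(\Gamma)\|\Gamma-\Gamma'\|\enspace.
\]
Cutting the segments $[0,\Gamma]$ and $[\Gamma,\Gamma']$ into pieces of length at most $s$, we obtain the result with $K=4\cdot18^{\lceil1/s\rceil}$.
\end{proof}

\begin{lemma}\label{lem-pair}
Let $0<\eps<\delta(f)$. There exist $\rho<1$ and $\gamma,c,d_0>0$, depending only on $f$ and $\eps$, such that the following holds for $d\ge d_0$. There are diagonal matrices $D_0,D_1$ of norm at most $\rho$ with
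\begin{equation}\label{fgap}
\tr f(D_0)-\tr f(D_1)>2\eps d\enspace,
\end{equation}
and such that, for every Loewner function $y$ with $\dot y(0)=1$,
\begin{equation}\label{ygap}
\PP\big(y(UD_1U\tp)-y(UD_0U\tp)<\gamma\big)\le e^{-cd}\enspace,
\end{equation}
where $U$ is uniformly distributed on $SO(d)$. If $0<\eps<\delta^{\mathrm p}(f)$, the same holds for linear Loewner functions.
\end{lemma}

\begin{proof}
\emph{Two spectral distributions.} We separate $\OM$ from the open ball of center $f$ and radius $\delta(f)$. This gives a signed measure $\mu$ on $[-1,1]$, of total variation one, such that $\int f\,d\mu\ge\delta(f)$ and $\int g\,d\mu\le0$ for all $g\in\OM$. Since $\OM$ contains the constants, $\mu$ has zero mass. So $2\mu$ is the difference $\tilde\mu_0-\tilde\mu_1$ of two probability measures.

Let $\eta>0$ be small and let $\kappa=1-2\eta$. For $j=0,1$, let $\mu_j$ be the mixture of the image of $\tilde\mu_j$ by $\lambda\mapsto\kappa\lambda$, with weight $1-\eta$, and of the uniform law on $[-\kappa,\kappa]$, with weight $\eta$. If $g$ is operator monotone on $(-1,1)$, then $g(\kappa\,\cdot)\in\OM$, and so
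\begin{equation}\label{order}
\int g\,d\mu_0\le\int g\,d\mu_1\enspace.
\end{equation}
By the continuity of $f$, we can fix $\eta$ such that $\int f\,d\mu_0-\int f(\cdot+\eta)\,d\mu_1>2\eps$.

Because of the uniform component, the quantile function $F_j:[0,1]\to[-\kappa,\kappa]$ of $\mu_j$ is $(2/\eta)$-Lipschitz. Let $z^j=(F_j(i/d))_{1\le i\le d}$, and set
\[
D_0=\diag(z^0),\qquad D_1=\diag(z^1)+\eta I,\qquad\rho=1-\eta\enspace.
\]
By the convergence of Riemann sums, \eqref{fgap} holds for large $d$.

\emph{Comparison of the means.} Let $K$ be the constant of Lemma~\ref{lem-harnack}, and let $\bar y(z)=\EE[y(U\diag(z)U\tp)]$ for $z\in(-1,1)^d$. The function $\bar y$ is symmetric, since any permutation of the diagonal entries is a conjugation by a signed permutation matrix of determinant one. It is $K$-Lipschitz for the sup-norm on $[-\rho,\rho]^d$. It is also operator monotone in each coordinate, since changing one coordinate moves $U\diag(z)U\tp$ along a positive semidefinite direction.

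Let $X_1,\dots,X_d$ be independent and uniform on $[0,1]$. The vector $Z^j=(F_j(X_i))_i$ has independent coordinates of law $\mu_j$. Applying~\eqref{order} to one coordinate at a time, we get
\[
\EE\,\bar y(Z^0)\le\EE\,\bar y(Z^1)\enspace.
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas}, the order statistics satisfy $\PP(\max_i|X_{(i)}-i/d|>t)\le2e^{-2dt^2}$, so $\EE\max_i|X_{(i)}-i/d|\le2/\sqrt d$. The symmetry of $\bar y$ and the two Lipschitz bounds then give
\[
|\EE\,\bar y(Z^j)-\bar y(z^j)|\le\frac{4K}{\eta\sqrt d}\enspace.
\]
By Lemma~\ref{lem-harnack}, the term $\eta I$ in $D_1$ increases $y$ by at least $\eta/K$. Hence the variable $Y(U)=y(UD_1U\tp)-y(UD_0U\tp)$ satisfies
\[
\EE\,Y\ge\frac\eta K-\frac{8K}{\eta\sqrt d}\ge2\gamma,\qquad\gamma:=\frac{\eta}{4K}\enspace,
\]
for all $d$ larger than a number that does not depend on $y$.

\emph{Concentration.} If $Y$ is $L$-Lipschitz on $SO(d)$ for the Hilbert--Schmidt distance, then $\PP(Y\le\EE Y-t)\le\exp(-(d-2)t^2/(24L^2))$, see~\cite[Theorem 5.17]{Mec}. By Lemma~\ref{lem-harnack}, we can take $L=4K$ here, and $t=\gamma$ gives~\eqref{ygap}.

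For the last assertion, we replace $\OM$ by $\OM^{\mathrm p}$. Then~\eqref{order} holds for nondecreasing affine $g$, which is all that is used when $y$ is linear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
(i) Choose $g\in\OM$ at distance less than $\eps$ from $f$. We may assume that $g$ is nonconstant, by adding a small multiple of the identity map. By uniform continuity and~\eqref{gauss}, the function $\lambda\mapsto g_n(\kappa\lambda)$, where $g_n$ denotes here the Gauss approximation of $g$, is still at distance less than $\eps$ from $f$, for some $\kappa<1$ and some $n$. It has the form~\eqref{rational} with $|\tau_i|\le\kappa$, so the $\tau_i$ are admissible for $[-1,1]$. By Lemma~\ref{lem-R}, the corresponding operator $\Tu_h$ is a scheme of cost at most $n$ and defect less than $\eps$, in every dimension. If $\eps>\delta^{\mathrm p}(f)$, we take $g$ affine, and a single Gaussian expectation is enough.

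(ii) For the upper bound, we approximate $f$ within $\eps$ by an increasing bi-Lipschitz function, and apply Theorem~\ref{th-prob} to this function.

For the lower bound, take $\rho,\gamma,c,D_0,D_1$ from Lemma~\ref{lem-pair} and $K$ from Lemma~\ref{lem-harnack}. Let $T_h$ be a scheme of cost $r$ and defect at most $\eps$. With the notation of Lemma~\ref{lem-structure}, set
\[
y_{b,w}(\Gamma)=q_{H_b(\Gamma)}(w),\qquad\omega_b(w)=\dot y_{b,w}(0)\enspace.
\]
Each $y_{b,w}$ is a Loewner function, and each $\omega_b$ is a nonnegative quadratic form. Let $\pi_b$ be the measure that Lemma~\ref{lem-dom} associates with $P_b$ and $\omega_b$. The sum of the masses of the $\pi_b$ is at most $r$.

Let $U\in SO(d)$ and $\Gamma_j=UD_jU\tp$. By Lemma~\ref{lem-harnack}, we can write
\[
q_{H_b(\Gamma_1)}-q_{H_b(\Gamma_0)}=\omega_bZ_{b,U},\qquad|Z_{b,U}|\le2K\enspace.
\]
By~\eqref{fgap} and the bound on the defect, $T_h(q_{\Gamma_1})(0)<T_h(q_{\Gamma_0})(0)$. Lemmas~\ref{lem-structure}(i) and~\ref{lem-dom} then provide an index $b$ and a probability measure $\pi'\le\pi_b$ with $\int Z_{b,U}\,d\pi'\le0$. Since $Z_{b,U}\ge-2K$, this forces $\pi'(Z_{b,U}<\gamma)\ge\gamma/(\gamma+2K)$. Thus, for every $U$,
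\[
\frac{\gamma}{\gamma+2K}\le\sum_b\pi_b\big(\{w:Z_{b,U}(w)<\gamma\}\big)\enspace.
\]
The measures $\pi_b$ do not depend on $U$. For each $w$ with $\omega_b(w)>0$, inequality~\eqref{ygap} applied to $y_{b,w}/\omega_b(w)$ gives $\PP(Z_{b,U}(w)<\gamma)\le e^{-cd}$. Integrating with respect to $U$, we obtain
\[
r\ge\frac{\gamma}{\gamma+2K}\,e^{cd}\enspace,
\]
which is the lower bound after changing $c$ and $d_0$. For a purely probabilistic scheme, the functions $y_{b,w}$ are linear, and we use the last assertion of Lemma~\ref{lem-pair} instead.
\end{proof}

\begin{remark}
In the control problem of the introduction, the cost of monotonicity depends on the way the volatility is penalized. Let $0<\beta<1$, and take $J=[f'(-1),f'(1)]$ in the following examples.
\[
\begin{array}{c|c|c}
-\beta\,\ell(a)&\beta f(\lambda)&\text{operator monotone}\\\hline
(\sqrt a-1)^2&\beta\lambda/(1-\beta\lambda)&\text{yes}\\
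a-1-\log a&-\log(1-\beta\lambda)&\text{yes}\\
a+a^{-1}-2&2-2\sqrt{1-\beta\lambda}&\text{yes}\\
(a-1)^2/2&\beta\lambda+\beta^2\lambda^2/2&\text{no}
\end{array}
\]
In the first three cases, for small $\eps>0$, the max-plus and min-plus steps reduce the cost from exponential in $d$ to bounded. In the last case, the measure $\nu$ of~\eqref{loewner} would have a nonzero mean and a zero second moment, so $\delta(f)>0$ and the cost remains exponential. It also remains exponential for the uncertain volatility model, where $\ell=0$ and $J=[1,\Lambda]$ with $\Lambda>1$, because $f(\lambda)=\max(\lambda,\Lambda\lambda)$ is not analytic.
\end{remark}

\begin{remark}
The lower bounds do not cover schemes which, within one time step, take the maximum of quadratic forms with different Hessians and then apply further operations to it. We do not know whether such schemes can have a smaller cost. Theorem~\ref{th-main} also leaves open the borderline case $\eps=\delta(f)$.
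\end{remark}

\end{document}
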